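# Ranking kinetic models at the optimal resolution: Finite-sample guarantees for CausalKinetiX

Claude

*Autonomous unpublished manuscript*

**Abstract.** CausalKinetiX ranks candidate differential equations for a target variable by how well a single equation explains several experiments. Its consistency theorem is asymptotic, concerns a fixed list of models, and assumes derivative estimates that are more accurate than the grid spacing. We prove a finite-sample guarantee without this assumption. It allows noisy covariates, a single repetition per experiment, exponentially many variables and arbitrary collections of uniformly smooth models. It quantifies the smallest violation of invariance that the ranking detects, and lower bounds show that no score can improve the rate. We also derive the original conclusion from much weaker conditions, and show that its conjectured extension to held-out experiments holds under a transfer condition and can fail without it.

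## Introduction

A rate law that holds across several experiments is a natural candidate for a causal mechanism. In static regression, this principle underlies invariant causal prediction (Peters et al., 2016), and finite-sample theory is available (Fan et al., 2024). Pfister, Bauer and Peters (2019), PBP below, carried it over to kinetic systems. Their method, CausalKinetiX, smooths each target trajectory twice, once freely and once with derivatives dictated by a fitted model. The loss of fit is the model's score. Their Theorem 1 states that invariant models eventually precede all others as the numbers $R$ of repetitions and $L$ of time points grow.

That theorem rests on strong hypotheses. Besides a consistent smoother, condition (C1), it assumes in (C2) that the fitted derivatives are uniformly accurate to $o_{\mathbb P}(1/L)$. Consider $\dot Y=\theta X$ with $X\equiv1$, $\theta\ne0$ and Gaussian errors. If $X$ is measured with noise, no estimator of $\theta$ satisfies (C2). If $X$ is known, (C2) can hold uniformly in $\theta$ only when $R/L\to\infty$. Moreover, the theorem gives no rate and covers only a variant that pools all experiments. PBP conjecture that it extends to the version they use in practice, which leaves out one experiment at a time, and they expect this version to do better in finite samples.

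Other theory for differential equations addresses related questions. In a fixed parametric model, smoothed trajectories yield root-$n$ estimators (Gugushvili and Klaassen, 2012), in particular through the integrated equation (Dattner and Klaassen, 2015). Chen et al. (2017) prove selection consistency for high-dimensional additive systems under eigenvalue and irrepresentability conditions, with covariate errors entering at a nonparametric rate. Dai and Li (2022) allow pairwise interactions with a bounded number of active components. Schötz and Siebel (2024) give lower bounds for estimating a vector field. These results use other measures of signal or loss and do not determine how finely models can be ranked.

Here, we determine this resolution up to constants and show that CausalKinetiX attains it with an explicit fitting step. The pooled guarantee requires no additivity, sparsity or eigenvalue condition.

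## Results

**Consistency versus resolution.** Let $\Delta(M)$ be the smallest root mean square error with which one equation from the model $M$ reproduces the target trajectories of all experiments (Methods). Invariant models have $\Delta(M)=0$. We say that a score $T$ *resolves* $r>0$ if

$$T(M)<T(M')\quad\text{for all invariant }M\text{ and all }M'\text{ with }\Delta(M')\ge r .$$

If every non-invariant model has $\Delta\ge r$, the ranking is then entirely correct.

**The optimal resolution.** Let $N=RL$ and let $d$ be the number of covariates. Fix the number of experiments and the confidence level. For *any* collection of uniformly smooth models, finite or not, the pooled score resolves a constant multiple of

$$N^{-3/7}+\sqrt{\frac{\log d}{N}}+\frac1{L^2}.\tag{1}$$

For mass-action models with at most $p$ terms, this improves to

$$\min\left\{\sqrt{\frac{p\log d}{N}},\ \frac{(\log d)^{1/16}}{N^{7/16}}\right\}+\sqrt{\frac{\log d}{N}}+\frac1{L^2}\tag{2}$$

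(Theorem 1). The three summands are the costs of target noise, covariate noise and the time grid. In [2], the cost of larger models stops growing once $p\log d$ reaches $(N\log d)^{1/8}$.

No score improves [1] for all collections, and none improves [2] when $p\le\sqrt d$ or $d\ge N^{1/4}$ (Theorem 2). In particular, a vanishing resolution is achievable if and only if $L\to\infty$ and $\log d=o(RL)$.

**Leaving out experiments.** Holding out an experiment never hides a non-invariant model, but it can penalize an invariant one. The rates [1] and [2] persist if, within invariant models, the error on each experiment is at most proportional to the error on the others (Theorem 1). Without some transfer of this kind, every held-out fitting rule can be inconsistent where pooling is consistent, even if the invariant equation is unique (Proposition 4).

**Consistency under weaker conditions.** For a general fitting step, it suffices that the *integrals* of the fitted derivatives converge in mean square, at any speed (Theorem 3). This replaces (C2) for pooled and held-out fits alike. For the signed score in the main text of PBP, (C1) can be dropped as well.

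## Discussion

Two facts drive the upper bounds. First, the derivative-constrained spline has a closed form, which turns the score into a lightly filtered integral matching criterion. Second, noisy covariates cost only $\sqrt{\log d/N}$, simultaneously for all smooth rate laws and even if the target is one of its own predictors.

Several ingredients are borrowed. The fitting step follows Dattner and Klaassen (2015), and undersmoothing before integration is the plug-in principle of Bickel and Ritov (2003). The projection argument behind the exponent $7/16$ is adapted from Dalalyan et al. (2017); see also van de Geer and Lederer (2013). The lower bounds use standard testing reductions (Tsybakov, 2009) and sparse packings as in Raskutti et al. (2011).

The finite-sample result needs smooth covariates and a bound on the rate laws. As in PBP, the number of experiments is treated as fixed when we speak of optimality. We make no claim about the cost of searching a large collection.

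## Methods

### Data format

There are $m$ experiments with $R\ge1$ repetitions each. Repetition $i\le n=mR$ belongs to experiment $e(i)$. Experiment $e$ has deterministic trajectories $Y^e:[0,1]\to\mathbb R$ and $X^e:[0,1]\to\mathbb R^d$. With $L\ge2$, $h=1/(L-1)$ and $t_\ell=(\ell-1)h$, we observe

$$\widetilde Y^{(i)}_\ell=Y^{e(i)}(t_\ell)+\varepsilon^{(i)}_\ell,\qquad \widetilde X^{(i)}_\ell=X^{e(i)}(t_\ell)+\xi^{(i)}_\ell,\qquad \ell=1,\dots,L.$$

The pairs $(\varepsilon^{(i)}_\ell,\xi^{(i)}_\ell)$ are independent over $(i,\ell)$. Each coordinate $Z$ is sub-Gaussian with variance proxy $\sigma^2$, that is, $\mathbb Ee^{uZ}\le e^{\sigma^2u^2/2}$ for all $u$. The coordinates of one pair may be dependent, so the target may be among the covariates.

We identify functions with their vectors of grid values. On $\mathbb R^L$, let $\langle u,v\rangle=L^{-1}\sum_\ell u_\ell v_\ell$, with norm $\|\cdot\|$. The usual unnormalized norms are $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$. Centering and trapezoidal integration are

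$$Pu=u-\langle u,\mathbf 1\rangle\mathbf 1,\qquad (Jv)_\ell=\frac h2\sum_{k<\ell}(v_k+v_{k+1}).$$

### Kinetic models

A model $M$ is a nonempty set of functions $g:\mathbb R^d\to\mathbb R$, and $\mathcal M$ is a collection of models. A function is *invariant* if $\dot Y^e=g(X^e)$ for all $e$. A model is invariant if it contains such a function. Define

$$F^e_g(t)=Y^e(t)-\int_0^tg(X^e(s))\,ds,\qquad \Delta_e(g)^2=\min_{a\in\mathbb R}\int_0^1(F^e_g-a)^2,$$

$$\Delta(M)^2=\inf_{g\in M}\frac1m\sum_e\Delta_e(g)^2 .$$

Fix $B\ge1$ and let

$$\mathcal G=\Big\{g\in C^2(\mathbb R^d):\ |g(0)|\le B,\ |\nabla g(0)|_1\le B,\ \sup_x\sum_{j,k}|\partial_j\partial_kg(x)|\le2B\Big\}.$$

The mass-action collection $\mathcal M_p$ has one model for each set of at most $p$ monomials $x^j$ or $x^jx^k$, where superscripts denote coordinates. This model consists of their linear combinations with coefficients $|\theta|_1\le B$. It is a subset of $\mathcal G$.

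### Model scoring

Let $\mathcal H_C$ consist of the twice weakly differentiable functions on $[0,1]$ whose values and first two derivatives are bounded by $C$. The choice $C=\infty$ imposes no bound. The free fit $\hat y_a^{(i)}$ minimizes

$$\sum_\ell\big(\widetilde Y^{(i)}_\ell-y(t_\ell)\big)^2+\lambda\int_0^1\ddot y^2$$

over $\mathcal H_C$. For each model, a fitting step supplies slopes $v^{(i)}\in\mathbb R^L$. The constrained fit $\hat y_b^{(i)}$ minimizes the same criterion subject to $\dot y(t_\ell)=v^{(i)}_\ell$ for all $\ell$.

The parameter $\lambda$ may depend on the data and the experiment, but not on the model. For $C=\infty$ we require $\lambda\ge h$. For $C<\infty$ we assume, with PBP, that the fits exist.

With $\mathrm{RSS}^{(i)}_*=\|\widetilde Y^{(i)}-\hat y^{(i)}_*\|^2$, the score is

$$T(M)=\frac1n\sum_iw_i\big(\mathrm{RSS}^{(i)}_b-\mathrm{RSS}^{(i)}_a\big).\tag{3}$$

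The weights $w_i>0$ may depend on the data but not on $M$. Write $w_-$ and $w_+$ for the smallest and largest weight, and $W=w_+/w_-$. PBP use $w_i=1$ or $w_i=1/\mathrm{RSS}^{(i)}_a$. Lemma 8 bounds $W$ for the second choice, and hence also when the denominators are averaged within experiments.

### Fitting target models

For $\delta\in(0,1/2]$, put

$$\Lambda=\log(2md/\delta),\qquad \eta=\sqrt{\Lambda/N},$$

and suppose $\eta\le1$.

- **(F1) Average.** Let $\bar Y^e$ and $\bar X^e$ be the means of the observations over the repetitions of experiment $e$.
- **(F2) Smooth the covariates.** With $q=\lceil\eta L\rceil$, split the grid into consecutive blocks of $q$ to $2q-1$ points. Replace $\bar X^e$ by its block means to obtain $\hat X^e$.
- **(F3) Match integrals.** Let $\hat g^e\in M$ minimize $\sum_{e'}\|P(\bar Y^{e'}-Jg(\hat X^{e'}))\|^2$ up to an error of $1/N$. The *pooled* version sums over all $e'$ and uses one common minimizer. The *held-out* version, for $m\ge2$, sums over $e'\ne e$.
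- **(F4) Predict.** Set $v^{(i)}=\hat g^{e(i)}(\hat X^{e(i)})$.

### Variable ranking

For finite $\mathcal M$ with $K$ invariant models, PBP give variable $j$ the score $s_j$, the fraction of the $K$ best models that depend on it. Suppose the invariant function is unique, which is their condition (C3), and some invariant model involves only its variables $S^*$. A correct model ranking then gives $s_j=1$ for $j\in S^*$ and $s_j\le(K-1)/K$ otherwise. Our guarantees for models therefore carry over to variables.

## References

- Baraniuk, Davenport, DeVore and Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- Bickel and Ritov (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
- Chen, Shojaie and Witten (2017). Network reconstruction from high-dimensional ordinary differential equations. *JASA* 112.
- Dai and Li (2022). Kernel ordinary differential equations. *JASA* 117.
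- Dalalyan, Hebiri and Lederer (2017). On the prediction performance of the Lasso. *Bernoulli* 23.
- Dattner and Klaassen (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.* 9.
- Fan, Fang, Gu and Zhang (2024). Environment invariant linear least squares. *Ann. Statist.* 52.
- van de Geer and Lederer (2013). The Lasso, correlated design, and improved oracle inequalities. arXiv:1107.0189.
- Gugushvili and Klaassen (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations. *Bernoulli* 18.
- Peters, Bühlmann and Meinshausen (2016). Causal inference by using invariant prediction. *JRSS B* 78.
- Pfister, Bauer and Peters (2019). Learning stable and predictive structures in kinetic systems. *PNAS* 116; arXiv:1810.11776.
- Raskutti, Wainwright and Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* 57.
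- Schötz and Siebel (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
- Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.

# Supplementary Information

Part A states the results precisely, and Part B proves them.

## A. Guarantees for the ranking procedure

### A.1 Resolution in finite samples

**Assumption 1 (regularity).** Every coordinate of every $X^e$ is twice continuously differentiable and bounded by $B$, together with its first two derivatives. All models are subsets of $\mathcal G$, and at least one is invariant.

Define

$$\rho=\sqrt{\frac{k_*+\Lambda}{N}}+\frac1{L^2},\qquad k_*=\begin{cases}N^{1/7}&\text{for a general collection},\\ \min\{p\Lambda,(N\Lambda)^{1/8}\}&\text{for }\mathcal M=\mathcal M_p.\end{cases}$$

For $m\ge2$, transfer between experiments is measured by

$$\tau(r)=\sup\Big\{\Delta_e(g):\ e\le m,\ g\text{ in an invariant model},\ \frac1{m-1}\sum_{e'\ne e}\Delta_{e'}(g)^2\le r^2\Big\}.$$

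**Theorem 1 (finite-sample rank consistency).** *Let Assumption 1 hold and $\Lambda\le N$. Use (F1)–(F4), $C=\infty$, and weights that are constant within experiments. There is a constant $c=c(B,\sigma)$ such that, with probability at least $1-\delta$, for some $T_0$ not depending on $M$,*

$$T(M)-T_0\ge w_-\Delta(M)^2/c-c\,w_+\rho^2\quad\text{for all }M\in\mathcal M,\tag{4}$$

$$T(M)-T_0\le c\,w_+\bar\rho^2\quad\text{for all invariant }M\in\mathcal M.\tag{5}$$

*Here $\bar\rho=\rho$ for the pooled version and $\bar\rho=\rho+\tau(c\rho)$ for the held-out version. In particular, $T$ resolves $2c\sqrt W\,\bar\rho$.*

The number $K$ need not be known. For pooled fits and unit weights, [4] and [5] show that $\{M:T(M)\le\inf T+2c\rho^2\}$ contains every invariant model and no model with $\Delta(M)>2c\rho$.

For a fixed system and $\mathcal M=\mathcal M_p$, compactness of the parameter sets gives $\tau(r)\to\tau(0)$ as $r\to0$. It also gives $\Delta(M)>0$ for non-invariant $M$. With bounded $W$ and $L\to\infty$, the held-out version is therefore consistent whenever $\tau(0)=0$.

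**Theorem 2 (optimality).** *Let all noise coordinates be independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $d\ge2$ and $\delta=1/8$. There is $c'=c'(m,\sigma)>0$ with the following property for all $R$ and $L$. Every score computed from the data fails to resolve $c'\min\{\rho,1\}$, with probability at least $1/4$, in some system satisfying Assumption 1. This holds*

*(a) for $\mathcal M_p$, if $p\le\sqrt d$ or $d\ge N^{1/4}$;*

*(b) for a suitable finite collection of subsets of $\mathcal G$, with $k_*=N^{1/7}$.*

*For $m\ge2$, the system can be chosen with $\tau(r)\le r$.*

### A.2 General fitting steps

We now fix the trajectories and a finite collection. Each $Y^e$ has a bounded second derivative, and Assumption 1 is not imposed. We let $L\to\infty$, while $R\ge1$ may vary freely. The slopes can come from any rule that satisfies the following condition.

**(C2′) Convergence of integrated slopes.** Each $M$ contains a function $g_M$, invariant if $M$ is, such that all $g_M(X^e(\cdot))$ are continuous and

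$$\frac1n\sum_i\Big\|P\Big(Jv^{(i)}-\int_0^\cdot g_M(X^{e(i)})\Big)\Big\|^2\xrightarrow{\ \mathbb P\ }0 .$$

**Theorem 3 (rank consistency under weak conditions).** *Let $\max_e\sup_t|Y^e(t)|<C\le\infty$, let $W$ be bounded in probability, and assume (C2′). With probability tending to one, every invariant model has a strictly smaller score than every non-invariant model. If also $\max_i\mathbb E\|\hat y^{(i)}_a-Y^{e(i)}\|^2\to0$, the same holds when the summands of [3] are replaced by their absolute values.*

Theorem 1 of PBP concerns the absolute-value score with $C<\infty$ and $w_i=1/\mathrm{RSS}^{(i)}_a$. In their setting, the slopes are bounded by $C$ and identically distributed within experiments. Thus (C2) implies (C2′) by bounded convergence, even with its factor $L$ deleted, and (C1) implies the last hypothesis.

By Lemma 8, Theorem 3 therefore contains their result whenever $\log R=o(L)$. Some restriction is needed for that score to be defined: with a linear target, $\pm1$ noise and $R\gg2^L$, some repetition has constant noise and $\mathrm{RSS}_a=0$.

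**Proposition 4 (holding out can fail).** *Let $m\ge2$, $C=\infty$, and let $W$ be bounded in probability. There are two models and two systems, each with noise-free covariates, a unique invariant function and Assumption 1 satisfied, for which the following holds. Let the slopes in experiment $e$ be $\hat g^e(X^e)$, where $\hat g^e\in M$ is computed by any rule from the other experiments. Then the probabilities, in the two systems, that the non-invariant model is ranked first sum to at least $1-o(1)$.*

## B. Proofs

Unless stated otherwise, $\lesssim$ hides constants that depend only on $B$ and $\sigma$. We often use $1\le hL\le2$ and $\Lambda\ge1$.

### B.1 Intermediate results

**Lemma 5.** *Let $C=\infty$ and $\lambda\ge h$. Then $\widetilde Y-\hat y_b=A(\widetilde Y-Jv)$ for a symmetric matrix $A=AP$ that depends only on $\lambda$ and $L$. For all $u$,*

$$\tfrac34\|Pu\|^2\le\|Au\|^2\le\|Pu\|^2,\qquad \max\{\|(P-A)u\|,\|(P-A^2)u\|\}\le\Gamma(u).$$

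*Here $\Gamma(u)=\sum_{k=1}^{L-1}k^{-2}|\langle u,\chi_k\rangle|$, and the $\chi_k$ are orthonormal vectors that do not depend on $\lambda$.*

**Proof.** Fix the grid values $y_\ell$. On $[t_\ell,t_{\ell+1}]$, with midpoint $\bar t$, the constraints amount to

$$\int\ddot y=v_{\ell+1}-v_\ell,\qquad\int(\bar t-t)\,\ddot y=y_{\ell+1}-y_\ell-\tfrac h2(v_\ell+v_{\ell+1}).$$

The functions $1$ and $\bar t-t$ are orthogonal, with squared norms $h$ and $h^3/12$. Put $z=y-Jv$. The minimum of $\int\ddot y^2$ on this interval is then

$$(v_{\ell+1}-v_\ell)^2/h+12h^{-3}(z_{\ell+1}-z_\ell)^2.$$

Hence $z$ minimizes $|\widetilde Y-Jv-z|_2^2+12\lambda h^{-3}|Dz|_2^2$, where $D$ takes first differences. This proves the formula with

$$A=I-(I+12\lambda h^{-3}D^\top D)^{-1}.$$

The path Laplacian $D^\top D$ has orthonormal eigenvectors $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{L-1}$, with eigenvalues $4\sin^2(\pi k/2L)\ge k^2h^2$. So $A\chi_0=0$, and for $k\ge1$ the eigenvalue of $A$ lies in $[1-(1+12k^2)^{-1},1]$. All bounds follow. $\square$

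The next two lemmas are in the setting of Theorem 1. We fix an experiment, drop its index, and write $\varepsilon,\xi$ for the noise averaged over its repetitions. For fixed $u$, the variable $\langle\varepsilon,u\rangle$ has variance proxy $\sigma^2\|u\|^2/N$. An event is called *rare* if its probability is at most $\delta/(10m)$.

**Lemma 6.** *Let $u_g=Jg(\hat X)-\int_0^\cdot g(X)$. Outside four rare events, for all $g\in\mathcal G$,*

$$|u_g|_\infty\lesssim\eta+h^2,\qquad|\langle\varepsilon,Pu_g\rangle|\lesssim\eta(\eta+h^2).$$

**Proof.** Denote the blocks by $I_b$ and let $\pi_b=|I_b|/L\ge\eta$. Define

$$U_\ell=\frac1L\sum_{k\le\ell}\varepsilon_k,\qquad\Xi_b=\frac1L\sum_{\ell\in I_b}\xi_\ell,\qquad V_b=\max\Big\{|\Xi_b|_\infty,\ \max_{\ell\in I_b}|U_\ell-U_b^-|\Big\},$$

where $U_0=0$ and $U^-_b$ is the value of $U$ just before block $b$. We first show that, outside four rare events,

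$$\max_\ell|U_\ell|\lesssim\eta,\quad\max_{j,b}\Big|\sum_{b'\le b}\Xi^j_{b'}\Big|\lesssim\eta,\quad\max_{j,b}\Big|\sum_{b'\le b}U^-_{b'}\Xi^j_{b'}\Big|\lesssim\eta^2,\quad\sum_bV_b^2\lesssim\eta^2.\tag{6}$$

Suppose a martingale starts at zero and has conditionally sub-Gaussian increments whose deterministic proxies sum to $\nu$. Its maximal modulus then exceeds $x$ with probability at most $2e^{-x^2/2\nu}$. With a union bound over $j$, this gives the first two bounds.

For the third, truncate $U^-_{b'}$ at the level in the first bound. Since $U^-_{b'}$ depends only on earlier blocks, we obtain a martingale with $\nu\lesssim\eta^2/N$. The truncation is inactive when the first bound holds.

For the fourth, the same tail bound gives $\mathbb E\exp(NV_b^2/4\sigma^2\pi_b)\le3(d+1)$. Jensen's inequality with weights $\pi_b$ yields $\mathbb E\exp(N\sum_bV_b^2/4\sigma^2)\le3(d+1)$, and Markov's inequality applies.

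Now assume [6], and introduce the seminorm

$$|u|_*=\eta|u|_\infty+\Big|\sum_{\ell<L}U_\ell(u_{\ell+1}-u_\ell)\Big|.$$

Summation by parts gives

$$\langle\varepsilon,Pu\rangle=U_L(Pu)_L-\sum_{\ell<L}U_\ell(u_{\ell+1}-u_\ell).$$

It therefore suffices to prove $|u_g|_*\lesssim\eta(\eta+h^2)$. If $u_1=0$, then $|u|_*\lesssim\eta|Du|_1$. In particular, $|Jz|_*\lesssim\eta h|z|_1$.

Write $\hat X=\check X+\check\xi$, where $\check X$ and $\check\xi$ are the block means of $X$ and $\xi$. Taylor's formula gives

$$u_g=\Big[Jg(X)-\int_0^\cdot g(X)\Big]+J\big[g(\check X)-g(X)\big]+Jr+J\big[\nabla g(\check X)^\top\check\xi\big],\qquad|r_\ell|\le B|\check\xi_\ell|_\infty^2 .$$

The function $g(X(\cdot))$ has a bounded second derivative. The first term thus has increments $O(h^3)$ and contributes $O(\eta h^2)$. A block spans a time of at most $(2q-2)h\le4\eta$, so the second term contributes $O(\eta^2)$. So does the third, because

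$$h|r|_1\le2B\sum_bV_b^2/\pi_b\lesssim\eta.$$

For the last term, let $a_b$ be the value of $\nabla g(\check X)$ on block $b$, and set it to zero after the last block. The Hessian bound and the Lipschitz continuity of $X$ give $\sum_b|a_b-a_{b+1}|_1\lesssim1$. Let $Z^{j,b}$ equal $\check\xi^j$ on the first $b$ blocks and zero afterwards. Then

$$\nabla g(\check X)^\top\check\xi=\sum_{j,b}(a^j_b-a^j_{b+1})Z^{j,b}.$$

The vectors $Z=Z^{j,b}$ do not involve $g$, and it remains to show $|JZ|_*\lesssim\eta^2$ for each of them.

The sums $L^{-1}\sum_{k\le\ell}Z_k$ interpolate linearly between partial sums of the $\Xi^j_{b'}$. Hence $h|Z|_\infty\lesssim\eta$ and $|JZ|_\infty\lesssim\eta$. Furthermore,

$$\sum_{\ell<L}U_\ell\,\frac h2(Z_\ell+Z_{\ell+1})=h\sum_{\ell\le L}\frac{U_{\ell-1}+U_\ell}2Z_\ell-\frac h2U_LZ_L .$$

The final term is $O(\eta^2)$. On block $b'$, both $U_{\ell-1}$ and $U_\ell$ are within $V_{b'}$ of $U^-_{b'}$. The sum on the right therefore differs from $hL\sum_{b'\le b}U^-_{b'}\Xi^j_{b'}$ by at most $hL\sum_{b'}V_{b'}^2$. Both quantities are $O(\eta^2)$ by [6]. $\square$

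**Lemma 7.** *Outside two rare events, every $g$ in every model satisfies*

$$|\langle\varepsilon,PF_g\rangle|\lesssim\rho\|PF_g\|+\rho^2 .$$

**Proof.** Let $\Pi$ be a fixed orthogonal projection of rank $r$. The unit sphere of its range has a $1/2$-net of at most $5^r$ points. By a union bound,

$$\|\Pi\varepsilon\|^2\lesssim(r+x)/N\quad\text{with probability at least }1-e^{-x}.\tag{7}$$

Let $\Pi_k$ project onto the grid values of functions that are quadratic on each of $k$ equal cells partitioning $[0,1]$. Its rank is at most $3k$. Let $g^*$ be an invariant function in one of the models. Then $f=PF_g=P\int_0^\cdot(g^*-g)(X)$ comes from a function with bounded third derivative, so $\|(I-\Pi_k)f\|\lesssim k^{-3}$ for all $k$. From now on, let $k=\lceil k_*\rceil$.

*Case $k_*=N^{1/7}$.* The projections $\Pi_{2^jk}$ increase to the identity. By [7], outside a rare event, $\|\Pi_{2^jk}\varepsilon\|\lesssim2^{j/2}\rho$ for all $j\ge0$. Expanding $f$ along these projections gives

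$$|\langle\varepsilon,f\rangle|\lesssim\rho\|f\|+\sum_{j\ge0}2^{j/2}\rho\,(2^jk)^{-3}\lesssim\rho\|f\|+\rho k^{-3}.$$

Finally, $k^{-3}\le N^{-3/7}\le\rho$.

*Case $k_*=p\Lambda$.* Let $\Phi_a$ be the integrals of the at most $2d^2$ monomials along $X$. The vector $f$ lies in the span of $PY$ and at most $p$ of the $P\Phi_a$. Applying [7] to each of these at most $(2d^2)^p$ spaces gives $|\langle\varepsilon,f\rangle|\lesssim\sqrt{p\Lambda/N}\,\|f\|$ outside a rare event.

*Case $k_*=(N\Lambda)^{1/8}$.* Here $f=\sum_a(\theta_a^*-\theta_a)P\Phi_a$ with $|\theta^*-\theta|_1\le2B$, and $\|(I-\Pi_k)P\Phi_a\|\lesssim k^{-3}$. By [7] and a union bound over $a$, outside two rare events,

$$|\langle\varepsilon,f\rangle|\le\|\Pi_k\varepsilon\|\,\|f\|+2B\max_a|\langle\varepsilon,(I-\Pi_k)P\Phi_a\rangle|\lesssim\rho\|f\|+k^{-3}\eta .$$

Since $k_*^{-3}\eta=k_*/N\le\rho^2$, the lemma follows. $\square$

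**Lemma 8.** *Suppose $|Y^e|,|\ddot Y^e|\le B_0$ and $\operatorname{var}(\varepsilon^{(i)}_\ell)\ge\sigma_0^2>0$. With probability at least $1-cne^{-L/c}$, all $\mathrm{RSS}^{(i)}_a$ lie in $[1/c,c]$. The constant $c$ depends on $B_0,\sigma,\sigma_0$, and on $C$ if it is finite.*

**Proof.** Constants may depend on the listed quantities, and we may assume that $L$ is large. Fix a repetition. Comparison with $y=0$ gives $\mathrm{RSS}_a\le\|\widetilde Y\|^2$ and $\lambda\int\ddot{\hat y}_a^2\le L\|\widetilde Y\|^2$.

Let $D_2$ take second differences on $\lfloor L/3\rfloor$ disjoint triples of consecutive points. Then $|D_2u|_2^2\le6L\|u\|^2$ and $|D_2y|_2^2\le h^3\int\ddot y^2$. By Bernstein's inequality, $\|\widetilde Y\|^2\lesssim1$ and $|D_2\varepsilon^{(i)}|_2^2\ge\sigma_0^2L$, except with probability $ce^{-L/c}$.

On this event, $\mathrm{RSS}_a\lesssim1$, and $\int\ddot{\hat y}_a^2\lesssim L^2$ for both finite and infinite $C$. Hence

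$$\sqrt{6L\,\mathrm{RSS}_a}\ge|D_2\varepsilon^{(i)}|_2-|D_2(\hat y_a-Y)|_2\ge\sigma_0\sqrt L-O(1).$$

A union bound over the repetitions finishes the proof. $\square$

### B.2 Proof of Theorem 1

Let $\varepsilon^e=\bar Y^e-Y^e$ and

$$Q_e(g)=\|P(\bar Y^e-Jg(\hat X^e))\|^2-\|P\varepsilon^e\|^2.$$

Define $Q'_e(g)$ in the same way, with the matrix $A$ of experiment $e$ in place of $P$. Step (F3) approximately minimizes sums of the $Q_e$.

By Lemma 5, the mean of $\mathrm{RSS}_b^{(i)}$ over experiment $e$ is $\|A(\bar Y^e-J\hat g^e(\hat X^e))\|^2$ plus the mean of $\|A(\widetilde Y^{(i)}-\bar Y^e)\|^2$. The latter does not involve $M$. Thus, for some $T_0$ not depending on $M$,

$$T(M)=T_0+\frac1m\sum_ew_eQ'_e(\hat g^e),\tag{8}$$

where $w_e$ is the weight of experiment $e$. We use two claims.

**Claim 1.** With probability at least $1-\delta$, for all $e$ and all $g$ in all models, both $Q_e(g)$ and $Q_e'(g)$ lie between $\Delta_e(g)^2/c-c\rho^2$ and $c\Delta_e(g)^2+c\rho^2$.

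**Claim 2.** On this event, $\mathcal D(M)=m^{-1}\sum_e\Delta_e(\hat g^e)^2$ satisfies $\Delta(M)^2\lesssim\mathcal D(M)+\rho^2$ for all $M$, and $\mathcal D(M)\lesssim\bar\rho^2$ for invariant $M$.

Inserting the claims into [8] proves [4] and [5], after enlarging $c$. If $\Delta(M')\ge2c\sqrt W\bar\rho$, then [4] gives $T(M')-T_0\ge3cw_+\bar\rho^2$, which exceeds the bound [5]. It remains to prove the claims.

**Proof of Claim 1.** Outside one rare event, $|\langle\varepsilon^e,\chi_k\rangle|\lesssim\sqrt{(\Lambda+\log k)/N}$ for all $k$, and so $\Gamma(\varepsilon^e)\lesssim\eta$. We exclude this event and those of Lemmas 6 and 7 in every experiment. Their total probability is less than $\delta$.

With $f=PF^e_g-Pu_g$, we have

$$Q_e(g)=\|f\|^2+2\langle\varepsilon^e,f\rangle,\qquad Q'_e(g)=\|Af\|^2+2\langle\varepsilon^e,f\rangle-2\langle(P-A^2)\varepsilon^e,f\rangle .$$

By Lemmas 5–7, $\|f-PF^e_g\|\lesssim\rho$, and all three inner products are $O(\rho\|PF^e_g\|+\rho^2)$. Young's inequality gives the claim with $\|PF^e_g\|$ in place of $\Delta_e(g)$.

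The linear interpolant of a vector $u$ has squared $L^2$ norm between $\|u\|^2/6$ and $2\|u\|^2$. Also, $F^e_g$ is within $O(h^2)$ of its own interpolant. Minimizing over additive constants gives

$$\Delta_e(g)\lesssim\|PF^e_g\|+h^2,\qquad\|PF^e_g\|\lesssim\Delta_e(g)+h^2.$$

Since $h^2\le4\rho$, Claim 1 follows.

**Proof of Claim 2.** Let $\hat g$ be the pooled fit. In the pooled version, $\Delta(M)^2\le\mathcal D(M)$ by definition. If $g^*\in M$ is invariant, then

$$\sum_eQ_e(\hat g)\le\sum_eQ_e(g^*)+1/N\lesssim m\rho^2,$$

and Claim 1 gives $\mathcal D(M)\lesssim\rho^2$.

In the held-out version, the same comparison gives $(m-1)^{-1}\sum_{e'\ne e}\Delta_{e'}(\hat g^e)^2\lesssim\rho^2$ for invariant $M$. Hence $\Delta_e(\hat g^e)\le\tau(c\rho)$.

For arbitrary $M$, we use the familiar comparison of held-out and training loss. Add the inequalities

$$\sum_{e'}Q_{e'}(\hat g)\le\sum_{e'}Q_{e'}(\hat g^e)+\frac1N,\qquad\sum_{e'\ne e}Q_{e'}(\hat g^e)\le\sum_{e'\ne e}Q_{e'}(\hat g)+\frac1N .$$

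This yields $Q_e(\hat g)\le Q_e(\hat g^e)+2/N$. By Claim 1, $\Delta_e(\hat g)^2\lesssim\Delta_e(\hat g^e)^2+\rho^2$. Averaging over $e$ proves Claim 2. $\square$

### B.3 Proof of Theorem 2

Constants now depend on $m$ and $\sigma$, so $\Lambda\asymp\log d$. We write $c_1$ for a sufficiently small constant. In each system below all experiments have the same trajectories, which gives $\tau(r)\le r$. The Kullback–Leibler divergence $\mathrm{KL}$ between two systems is $mN/2\sigma^2$ times the sum, over all variables, of the squared $\|\cdot\|$-distances between their trajectories.

Suppose there are $H\ge2$ systems, with pairwise divergences at most $(\log H)/16$, and models $M_1,\dots,M_H$. Suppose that in system $a$ the model $M_a$ is invariant and the others have $\Delta\ge r$. A score that resolves $r$ then identifies $a$.

By Fano's inequality, the worst-case error probability of any such identification is at least $1-1/16-\log2/\log H$. For $H=2$, Pinsker's inequality gives at least $(1-\sqrt{\mathrm{KL}/2})/2$. So for every $H\ge2$ it exceeds $1/4$. It suffices to construct such a family for each of the three terms in $\rho$ and to use the largest.

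Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $\int\psi=0$ and with derivatives of orders $0$ to $3$ bounded by $1/8$.

**Covariate noise and the grid.** Let $Y(t)=\psi(2t)$. Let $z\in C^2$ vanish on $[0,1/2]$, with $|z|,|\dot z|,|\ddot z|\le1$, and put $Z=\int_0^\cdot z$. In system $j\le d$, set $X^j=\dot Y$ and $X^{j'}=\dot Y+z$ for $j'\ne j$. Let $M_j$ be the mass-action model with the single term $x^j$.

For $g=\theta x^{j'}$ we have $F_g=(1-\theta)Y-\theta Z$. Treating the two halves of $[0,1]$ separately gives

$$\Delta(M_{j'})^2\gtrsim\min\{1,\nu(z)\},\qquad\nu(z)=\min_a\int_{1/2}^1(Z-a)^2 .$$

First take $z=\alpha\psi(2t-1)$ with $\alpha=c_1\min\{1,\sqrt{\log d/N}\}$. Then $\mathrm{KL}\le mN\alpha^2/\sigma^2\le(\log d)/16$, and $r\gtrsim\alpha$.

Next take $z=c_1h^2\sin^4(2\pi t/h)$ for $t\ge1/2$. This function vanishes on the grid, so $\mathrm{KL}=0$. The ratio $\nu(z)/h^4$ is positive for each $L$. It has a positive limit, because $Z/(c_1h^2)\to\frac38(t-\frac12)$ uniformly on $[1/2,1]$. Hence $r\gtrsim L^{-2}$.

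**Target noise.** For $\omega\in\mathbb R^k$, let

$$\varphi_\omega(t)=k^{-3}\sum_{i=1}^k\omega_i\,\psi(kt-i+1).$$

This function has mean zero. If $|\omega|_\infty\le1$, its first three derivatives are bounded by one. For $k\le L$, each bump covers at most $2L/k$ grid points, so

$$\int_0^1\varphi_\omega^2\asymp k^{-7}|\omega|_2^2,\qquad\|\varphi_\omega\|^2\lesssim k^{-7}|\omega|_2^2.\tag{9}$$

Both constructions below have $k\asymp k_*$ and $k_*\le N^{1/7}$. If $k>L$, then $\sqrt{k_*/N}\lesssim k^{-3}\le L^{-2}$, which is already covered. We may therefore use [9].

*Part (a).* Let $p\le\sqrt d$. If $k_*\le5\Lambda$, the covariate construction suffices. Otherwise $d>25$, and $k_*^8\le N\Lambda\le Nk_*$ gives $k_*\le N^{1/7}$. Put $p'=\lfloor k_*/\Lambda\rfloor\le p$ and $k=\lceil c_0p'\log d\rceil\asymp k_*$.

For a large universal constant $c_0$, there is a matrix $\Omega\in\{\pm1\}^{k\times d}$ such that

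$$\tfrac k2|x|_2^2\le|\Omega x|_2^2\le2k|x|_2^2$$

for all $x$ with at most $2p'$ nonzero entries (Baraniuk et al., 2008). Let $X^j=\alpha\dot\varphi_{\Omega_j}$, where $\Omega_j$ is the $j$th column and $\alpha^2=c_1p'k^7/N$. Since $p'k^7\lesssim k_*^8/\Lambda\le N$, we have $\alpha\le1$.

Form $p'$ disjoint groups of $d'=\lfloor d/p'\rfloor\ge\lfloor\sqrt d\rfloor\ge5$ variables. Consider the sets $S$ with one variable from each group. At most $2^{p'}(d')^{p'/2}$ of these sets differ from a given one in fewer than $p'/2$ groups. A greedy choice therefore yields $H\ge(d'/4)^{p'/2}$ sets that differ pairwise in at least $p'/2$ groups. In particular, $\log H\gtrsim k$.

For each chosen $S$, let $\theta_S=\mathbf 1_S/p'$ and $Y=\alpha\varphi_{\Omega\theta_S}$. The model $M_S$ with terms $x^j$, $j\in S$, is invariant in this system. Any $\theta$ supported on another chosen set $S'$ has $|\theta-\theta_S|_2^2\ge1/(2p')$, while $|\theta_{S'}-\theta_S|_2^2\le2/p'$. By [9],

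$$\Delta(M_{S'})^2\gtrsim\frac{\alpha^2}{p'k^6}=\frac{c_1k}N,\qquad\mathrm{KL}\lesssim c_1k .$$

For small $c_1$, this gives $r\gtrsim\sqrt{k_*/N}$.

If $p>\sqrt d$ and $d\ge N^{1/4}$, use the subcollection $\mathcal M_{\lfloor\sqrt d\rfloor}$. Its value of $k_*$ is smaller by at most a factor of two.

*Part (b).* Let $k=\lceil N^{1/7}\rceil$. If $k<8$, the covariate construction suffices. Otherwise the Varshamov–Gilbert bound provides at least $2^{k/8}$ vectors $\omega\in\{0,1\}^k$ at pairwise Hamming distance at least $k/8$.

Take $X^1(t)=t$, all other covariates zero, and $Y=c_1\varphi_\omega$. Let $M_\omega$ consist of the single function $x\mapsto c_1\dot\varphi_\omega(x^1)$, which belongs to $\mathcal G$. By [9],

$$r\gtrsim c_1k^{-3}\asymp N^{-3/7},\qquad\mathrm{KL}\lesssim c_1^2Nk^{-6}\le c_1^2k.$$

The required collection consists of these models and the single-term models $M_1,\dots,M_d$. $\square$

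### B.4 Proof of Theorem 3

Call a family $(r_i)$ *negligible* if $n^{-1}\sum_i|r_i|\to0$ in probability. Fix $M$ and write $F_i=F^{e(i)}_{g_M}$.

For $C=\infty$, let $A$ be as in Lemma 5. For $C<\infty$, put $A=P$. In that case the derivative of $\hat y_b$ is $C$-Lipschitz, so $|\hat y_b-\hat y_b(0)-Jv|_\infty\le Ch$. In both cases,

$$P(\widetilde Y^{(i)}-\hat y^{(i)}_b)=A(\widetilde Y^{(i)}-Jv^{(i)})+O(h)=\varepsilon^{(i)}+AF_i+\zeta_i,$$

where the last equality defines $\zeta_i$.

We have $\|(A-I)\varepsilon^{(i)}\|\le\Gamma(\varepsilon^{(i)})+|\langle\varepsilon^{(i)},\mathbf 1\rangle|$, and the right side has second moment $O(1/L)$. Together with (C2′), this makes $\|\zeta_i\|^2$ negligible. It also makes

$$\langle\varepsilon^{(i)},AF_i\rangle=\langle\varepsilon^{(i)},F_i\rangle+\langle(A-I)\varepsilon^{(i)},F_i\rangle$$

negligible, since $F_i$ is deterministic and bounded. Let $a_i$ be the mean of $\widetilde Y^{(i)}-\hat y^{(i)}_b$. The Cauchy–Schwarz inequality now gives

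$$\mathrm{RSS}^{(i)}_b=\|\varepsilon^{(i)}\|^2+\|AF_i\|^2+a_i^2+r_i,\qquad(r_i)\text{ negligible}.\tag{10}$$

Let $M$ be invariant, so that $AF_i=0$. We show that $a_i^2$ is negligible. For $C=\infty$ it is zero. For $C<\infty$, put $z_i=\hat y_b^{(i)}+a_i-Y^{e(i)}$. Its grid mean is that of $\varepsilon^{(i)}$, and $Pz_i=P(Jv^{(i)}-Y^{e(i)})+O(h)$. So $\|z_i\|^2$ is negligible.

The $z_i$ are uniformly Lipschitz. Hence there is $\gamma>0$ such that, for large $L$, the bound $\|z_i\|\le\gamma$ implies $\sup|z_i|\le C-\sup|Y^{e(i)}|$. In that case $\hat y^{(i)}_b+a_i$ is feasible, has the same penalty, and lowers the RSS by $a_i^2$. Optimality forces $a_i=0$. If instead $\|z_i\|>\gamma$, then

$$|a_i|\le\|z_i\|+2C\le(1+2C/\gamma)\|z_i\|.$$

Thus $a_i^2$ is negligible.

Now let $M'$ be non-invariant. Then $m^{-1}\sum_e\|PF^e_{g_{M'}}\|^2$ converges to $\kappa=m^{-1}\sum_e\Delta_e(g_{M'})^2>0$. By [10],

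$$\big(T(M')-T(M)\big)/w_-\ge\tfrac34\kappa-o(1)-W\,o_{\mathbb P}(1).$$

There are finitely many pairs of models, which proves the first assertion.

Under the additional hypothesis, $\mathrm{RSS}^{(i)}_a-\|\varepsilon^{(i)}\|^2$ is negligible. By [10], $|\mathrm{RSS}^{(i)}_b-\mathrm{RSS}^{(i)}_a|$ is then negligible for $M$. For $M'$ it is at least $\|AF_i\|^2$ minus a negligible term. The same inequality follows. $\square$

### B.5 Proof of Proposition 4

Take three constant covariates, $Y^e(0)=0$, the same noise law in both systems, and the models

$$M=\{\theta_1x^1+\theta_2x^2:|\theta|_1\le B\},\qquad M'=\{x\mapsto x^3\}.$$

In experiments $2,\dots,m$, both systems have $X=(1,1,1)$ and $\dot Y=1$. In experiment 1, the first system has $X=(1,0,\frac34)$ and $\dot Y=1$, while the second has $X=(1,0,\frac14)$ and $\dot Y=0$. The unique invariant functions are $x^1$ and $x^2$, respectively. The model $M'$ has a slope error of size $1/4$ in experiment 1 and no error elsewhere.

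The slope that $M$ predicts in experiment 1 is $\hat\theta_1$. It is computed from data that have the same law in both systems. Hence the two probabilities that its error is at least $1/2$ sum to at least one.

Let $\mathbf t$ be the vector of grid points. By Lemma 5, a constant slope error $\beta$ gives

$$\mathrm{RSS}^{(i)}_b=\|A\varepsilon^{(i)}\|^2+\beta^2\|A\mathbf t\|^2-2\beta\langle A^2\varepsilon^{(i)},\mathbf t\rangle .$$

Here $|\beta|\le B+1$ and $|\langle A^2\varepsilon^{(i)},\mathbf t\rangle|\le|\langle\varepsilon^{(i)},P\mathbf t\rangle|+\Gamma(\varepsilon^{(i)})$, so the last term is negligible. Also, $\|A\mathbf t\|^2\ge\frac34\|P\mathbf t\|^2\ge\frac1{16}$. On the event that $M$ has an error of at least $1/2$ in experiment 1,

$$\big(T(M)-T(M')\big)/w_-\ge\frac1{16m}\Big(\frac14-\frac1{16}\Big)-o_{\mathbb P}(1).$$

On this event, apart from a set of vanishing probability, the non-invariant model is ranked first. $\square$
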